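# The Approximation Threshold of Load Balanced Facility Location with Closest Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a tight lower bound for metric load balanced facility location in which every demand must be served by a closest open facility. Suppose that an open facility may serve as little as a fraction β ∈ (0,1) of its lower bound. We show that it is NP-hard to approximate the cost within any constant factor below (1+β)/(1−β), even with unit demands, a common lower bound, and no opening costs. If a fixed lower bound L ≥ 2 must be met in full, the bound is 2L−1. If L is part of the input, it is $n^{1-\varepsilon}$, although constant factors are known when demands may be assigned freely. Without opening costs, local search matches the bounds (1+β)/(1−β) and, for unit demands, 2L−1, up to a factor 1+ε. We also match them with arbitrary opening costs, provided that the lower bounds are equal and β ≥ 0.77 or L ≥ 5, respectively.

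**Key words.** hardness of approximation, facility location, lower bounds, closest assignment

**AMS subject classifications.** 68Q17, 68W25, 90B80

## 1. Introduction

A store, a school, or a collection point is worth running only if enough people use it. A planner can decide which sites to open, but usually cannot decide who goes where, since people go to the nearest site. The planner must therefore keep travel short while making sure that each open site is the nearest one for sufficiently many people.

Facility location with lower bounds on the loads was introduced by Guha, Meyerson, and Munagala [7] and by Karger and Minkoff [10], as a tool for buy-at-bulk network design. Theorem 6.5 of [7] produces a solution with three properties. Its cost is at most $2\rho_f$ times the optimum, where $\rho_f$ is the ratio for ordinary facility location. Each open facility receives a third of its lower bound. Finally, each demand uses its closest open facility. The method extends to any fraction β < 1, with the factor 2 replaced by

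$$\lambda_\beta=\frac{1+\beta}{1-\beta}.$$

Later work improved the cost while keeping the other two properties. Li [13, Lemma 3.3] records the ratio $\lambda_\beta+1$. Substituting the recent rounding theorem of [8], which builds on work of Byrka et al. and of OpenAI, gives about $\lambda_\beta+2/e$. For unit demands, equal lower bounds, and no opening costs, the ratio $\lambda_\beta+\varepsilon$ follows from Ahmadian and Swamy [1, Lemma 3.3].

All of these ratios diverge as β tends to 1. The constant factor algorithms that meet the lower bounds in full, due to Svitkina [16], Ahmadian and Swamy [1], and Li [13], give up the closest assignment.

We show that this divergence is unavoidable, and that the factor $\lambda_\beta$ describes it exactly. Our results are the following.

- For every fixed β ∈ (0,1), every constant ratio below $\lambda_\beta$ is NP-hard under closest assignment. This holds with unit demands, equal lower bounds, and no opening costs. In particular, the factor $2\rho_f$ in Theorem 6.5 of [7] cannot be brought below 2 unless P = NP.
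- Suppose that a fixed lower bound L ≥ 2 must be met in full, with unit demands and no opening costs. Then the approximation threshold is exactly 2L−1. If L is part of the input, the problem on n points is NP-hard to approximate within $n^{1-\varepsilon}$.
- If demands accept any facility within a factor 1+τ of the closest, meeting the lower bounds in full is still NP-hard to approximate within Ω(1/τ), for every small fixed τ > 0.
- With equal lower bounds and β ≥ 0.77, we achieve the ratio $(1+\varepsilon)\lambda_\beta$ for arbitrary opening costs, so the threshold is exact there as well. For arbitrary lower bounds, opening costs, and β, we achieve $(1+\varepsilon)\lambda_\beta+1/\lambda_\beta$.

**Solution technique.** Reductions for metric facility location usually make a demand travel distance 3 instead of 1, which cannot give a large factor. We use the load constraints to force facilities to close. Each site of our instance has too few residents to support a facility, so it must attract commuters from a common pool. Small differences in distance give the commuters preference lists, and these lists encode a Label Cover instance. A satisfying labeling divides the commuters equally among all the sites. If no good labeling exists, a few sites take all the commuters, and the residents of the other sites must travel.

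**Related results.** The earlier hardness results that we know of for this objective are NP-hardness under free assignment [7, Theorem 6.1] and the factor 1.463 inherited from ordinary facility location [6]. Armon [2] studies unit demands under the name *r-gathering*, and calls closest assignment the *proximity requirement*. The hardness factor 3 proved there is for the min-max objective.

Several of our ingredients are borrowed. Sites that fall just short of the lower bound occur in integrality gap examples [11]. Decoding a labeling from short lists is standard [5]. Our algorithms use the surcharge of [1], the local search and scaling arguments of [12, 4], and the radii of Mettu and Plaxton [14].

**Organization of the paper.** Section 2 defines the problem and states the two results that we use without proof. Section 3 proves the lower bound. Section 4 gives the algorithm for general instances, and section 5 sharpens it for equal lower bounds. Section 6 lists what remains open.

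## 2. Definitions and preliminaries

DEFINITION 2.1. *An instance of* load balanced facility location *consists of facilities and demand points in a metric c. Point j has demand $d_j>0$. Facility i has opening cost $\phi_i\ge 0$ and lower bound $L_i>0$. A* solution *opens a nonempty set X of facilities and assigns all demand to X, possibly splitting it. Its cost is $\phi(X)=\sum_{i\in X}\phi_i$ plus the total distance traveled by the demand. It is* feasible *if every $i\in X$ serves at least $L_i$.*

We delete any facility whose lower bound exceeds the total demand, and assume that some facility remains. We write

$$c(j,X)=\min_{i\in X}c_{ij},\qquad C(X)=\sum_j d_j\,c(j,X).$$

DEFINITION 2.2. *A solution is* τ-close *if demand at j is assigned only to facilities within distance $(1+\tau)c(j,X)$ of j. A 0-close solution is called* closest.

Let OPT be the least cost of a feasible solution, and let $\mathrm{OPT}_{cl}$ be the least cost of a feasible closest solution. Both exist, since we may open a single facility, and $\mathrm{OPT}\le \mathrm{OPT}_{cl}$.

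DEFINITION 2.3. *A* closest (α, β) approximation *is a polynomial time algorithm that returns a closest solution of cost at most $\alpha\cdot\mathrm{OPT}_{cl}$ in which every open facility i serves at least $\beta L_i$.*

This definition lets the algorithm break ties as it likes, and compares it with the larger of the two optima. Our lower bound holds even so. Our algorithms, like that of [7], are compared with OPT, and their guarantees hold however ties are broken.

A *Label Cover* instance is a bipartite graph (U, W, E) with a map $\pi_e:[q]\to[q]$ for each edge. A labeling $\chi:U\cup W\to[q]$ *satisfies* the edge e = (u,w) if $\pi_e(\chi(u))=\chi(w)$.

THEOREM 2.4 (see [3, 15], and [5] for the degree bound). *For every δ > 0 there are constants q and Δ and a polynomial time reduction from 3SAT to Label Cover with q labels, on simple graphs of maximum degree at most Δ, with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most δ|E| edges.*

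We may assume that no vertex is isolated. We may also increase q: new labels for U duplicate an old label, and new labels for W lie outside the range of every map.

THEOREM 2.5 (see [9]). *For metric facility location with opening costs g and no lower bounds, one can find in polynomial time a set X such that $g(X)+C(X)\le g(Y)+2C(Y)$ for every nonempty set Y of facilities.*

## 3. The lower bound

### 3.1. Roadmap

**Intuition.** Take a star with unit edges. Put a < L residents at each leaf, and put L−a commuters per leaf at the center. If the commuters spread evenly, each leaf supports a facility and accounts for a cost of L−a. If almost all leaves are closed, their residents travel distance 2, and the cost per leaf rises to L+a. The ratio is $\lambda_{a/L}$.

It remains to make an even spread hard to find. Each facility will propose labels for some vertices of a Label Cover instance. A commuter watches one vertex w, ranks its labels, and ranks facilities by the label that they propose for w.

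If all open facilities agree on w, the ranking of labels is irrelevant, and a secondary rule sends each commuter to its intended facility. If they propose many labels for w, most commuters find an open facility very early in their lists. We arrange that only a small fraction of the leaves can benefit from this.

### 3.2. Constructing the instance

Fix a rational ε ∈ (0,1) and put K = ⌈4/ε⌉, so that K ≥ 5. Apply Theorem 2.4 with $\delta=K^{-3}$, and increase q to a multiple of K. Then (q−1)! ≥ K. Given integers 0 ≤ a < L, put

$$m=L-a,\qquad N=q!\,|E|,\qquad R=\Delta^2(q!)^2+2,\qquad \eta=\frac{\varepsilon m}{4L}.$$

The constants K, q, and R depend only on ε. All demands will be 1, all opening costs 0, and all lower bounds L.

**Demands.** There are three kinds.

- A *site* is a triple (e,k,b) with e ∈ E, k ∈ [q], and b ∈ [(q−1)!]. We call e its edge and k its *depth*. Each of the N sites has a residents.
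- A *group* is a pair (e,σ) with e ∈ E and σ a permutation of [q]. Each of the N groups has m commuters.
- The *hub* has NL residents.

**Facilities.** The hub has one facility. Let s be a site with edge e = (u,w) and depth k. It has a facility (s,x,σ) for every label x and permutation σ such that

$$\sigma(\pi_e(x))=k. \tag{3.1}$$

Thus each site has q! facilities. The facility (s,x,σ) *targets* the group (e,σ). It *proposes* the label x for u, and it proposes the label $\pi_{(u,w')}(x)$ for every neighbor w′ of u.

For w ∈ W, let Z(w,y) be the set of facilities that propose y for w. For fixed w these sets are disjoint. Their union has at most R−2 members, since at most Δ² edges meet a neighbor of w and each edge has q! sites.

**Preference lists.** Fix any linear order ≺ on the facilities. The *list* of a group (e,σ), where e = (u,w), is the sequence of blocks

$$Z(w,\sigma^{-1}(1)),\ Z(w,\sigma^{-1}(2)),\ \dots,\ Z(w,\sigma^{-1}(q)).$$

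Within a block, the facilities that target (e,σ) come first and the others follow. Each of these two parts is ordered by ≺. By (3.1), a facility at depth k lies in block k of the list of its target.

**Distances.** Take a star with unit edges whose leaves are the sites and the hub. Place residents and facilities at their leaves, and commuters at the center. Let $c_0$ denote distance in this star. For distinct points v and v′, define

$$c(v,v')=c_0(v,v')+\eta\left(1+\frac{r(v,v')}{R}\right),$$

where r is the following symmetric function.

- Between a commuter and a facility on the list of its group, r is the position of the facility in that list.
- Between a commuter and the hub facility, r = R−1.
- Between a commuter and any remaining facility, r = R.
- Between a resident of a site and a facility of a different site, r = R.
- For all other pairs, r = 0.

The term added to $c_0$ always lies in [η, 2η], so it satisfies the triangle inequality. Hence c is a metric. The construction takes time polynomial in L and the size of the formula.

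### 3.3. Analysis

LEMMA 3.1. *If the formula is satisfiable, there is a feasible closest solution of cost at most (1+ε)Nm in which every demand has a unique closest open facility.*

*Proof.* Let χ satisfy every edge, and open the hub facility. Fix an edge e = (u,w) and a depth k. Exactly (q−1)! permutations have σ(χ(w)) = k. Match them with the (q−1)! sites of edge e and depth k. For each matched pair (s,σ), open (s,χ(u),σ). This facility exists because $\pi_e(\chi(u))=\chi(w)$.

Each site now has exactly one open facility, and each group is targeted by exactly one open facility. Every resident is closest to the open facility at its own leaf.

Consider a group (e,σ) with e = (u,w). Since χ satisfies all edges at w, every open facility on its list belongs to the single block Z(w,χ(w)). The one that targets the group precedes the others, so it is the unique closest open facility for these commuters.

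Each open site facility therefore serves a+m = L demands, and the hub facility serves NL. The cost measured in $c_0$ is Nm. There are 2NL demands, and each pays at most 2η more in c. This adds at most 4ηNL = εNm. □

LEMMA 3.2. *Suppose that the formula is unsatisfiable. Consider a closest solution that opens the hub facility and in which every open facility serves more than a. Then at most εN sites contain an open facility.*

*Proof.* Call a site *occupied* if it contains an open facility. The residents of an occupied site are served there, and all other residents are served at the hub. An open site facility thus receives at most a from residents, so it must serve part of some group.

The hub facility is closer to that group than any site facility missing from its list, and positions in the list are distinct. The facility in question is therefore the first open member of the list. We say that it *wins* the group. Each group has at most one winner.

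For w ∈ W, let A(w) be the set of labels proposed for w by open facilities. Call an edge (u,w) *light* if $|A(w)|\le K^2$. We cover the occupied sites by four classes, and bound each class by N/K.

*(i) Sites with a facility that wins a group it does not target.* Let i be such a facility, and let Z(w,y) be its block in the list of that group. Every i′ ≺ i in this block precedes i in the list, whether or not i′ targets the group. So i is the ≺-first open member of Z(w,y). There are q|W| sets Z(w,y), and

$$q|W|\le q|E|=\frac{N}{(q-1)!}\le \frac NK.$$

*(ii) Occupied sites whose edge is light.* Let E′ be the set of light edges that have an occupied site. For each u ∈ U that receives a proposal from an open facility, choose one such facility and give u the label it proposes. Give each w with A(w) nonempty a uniformly random label from A(w). Label the other vertices arbitrarily.

Let e = (u,w) ∈ E′. Then u has a label x proposed by an open facility. The same facility proposes $\pi_e(x)$ for w, so $\pi_e(x)\in A(w)$. Hence e is satisfied with probability at least $K^{-2}$. Theorem 2.4 gives $|E'|K^{-2}\le K^{-3}|E|$, so the edges of E′ have at most N/K sites in all.

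*(iii) Sites of depth at most q/K.* There are exactly N/K of these.

*(iv) The remaining occupied sites.* Such a site has depth k > q/K, and its edge e = (u,w) is not light. It contains a facility that wins its own target (e,σ).

That facility lies in block k of the list, so the first q/K blocks contain no open facility. Equivalently, σ(y) > q/K for every y ∈ A(w). For fixed e, the fraction of permutations with this property is at most

$$(1-1/K)^{|A(w)|}\le \exp(-K)\le 1/K.$$

Different sites win different groups, so this class also has at most N/K sites.

The total is at most 4N/K ≤ εN. □

LEMMA 3.3. *If τ ≤ η/(3R), every τ-close solution of this instance is closest.*

*Proof.* Two unequal distances from a demand to facilities differ by at least η/R. All distances are less than 3, so the permitted excess τ·c(j,X) is less than η/R. □

THEOREM 3.4 (Gap Theorem). *For every rational ε ∈ (0,1) there are a constant $\tau_\varepsilon>0$ and a reduction with the following properties. Its input is a 3SAT formula and integers 0 ≤ a < L, and it runs in time polynomial in L and the size of the formula. It outputs a number T > 0 and an instance with unit demands, no opening costs, and common lower bound L. Put λ = (L+a)/(L−a).*

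1. *If the formula is satisfiable, then $\mathrm{OPT}_{cl}\le(1+\varepsilon)T$.*
2. *Otherwise, every $(\tau_\varepsilon/\lambda)$-close solution in which each open facility serves more than a costs at least (1−ε)λT.*

*Proof.* Take T = Nm and $\tau_\varepsilon=\varepsilon/(12R)$. Part 1 is Lemma 3.1.

For part 2, note that λ ≥ L/m, so $\tau_\varepsilon/\lambda\le\eta/(3R)$. By Lemma 3.3 the solution is closest. If the hub facility is closed, the hub residents alone pay at least 2NL ≥ N(L+a) = λT.

If it is open, Lemma 3.2 shows that at least (1−ε)N sites are unoccupied. Each of their residents pays at least 2, and each commuter pays at least 1. The cost is at least

$$Nm+2a(1-\varepsilon)N\ \ge\ (1-\varepsilon)N(L+a)=(1-\varepsilon)\lambda T.\qquad\square$$

THEOREM 3.5. *Assume P ≠ NP. The following hold for unit demands, no opening costs, and a common lower bound L.*

1. *For fixed β ∈ (0,1) and $\alpha<\lambda_\beta$, there is no closest (α, β) approximation.*
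2. *For fixed integers 2 ≤ B ≤ L and fixed α < (L+B−1)/(L−B+1), there is no closest (α, B/L) approximation. For B = L the bound is 2L−1.*
3. *If L is part of the input, there is no closest $(n^{1-\gamma},1)$ approximation for any fixed γ > 0. Here n counts facilities and demands.*
4. *There is an absolute constant κ > 0 such that, for every sufficiently small fixed τ > 0, no polynomial time algorithm always finds a feasible τ-close solution of cost at most $(\kappa/\tau)\,\mathrm{OPT}_{cl}$.*

*Proof.* Suppose that an algorithm returns $(\tau_\varepsilon/\lambda)$-close solutions with all loads greater than a, and that its ratio is below λ(1−ε)/(1+ε). By Theorem 3.4, comparing its cost with (1−ε)λT decides 3SAT. It remains to choose the parameters.

For part 1, choose a/L < β with $\lambda_{a/L}>\alpha$, and then choose ε small. For part 2, take a = B−1 and ε small.

For the other parts take ε = 1/3 and a = L−1, which rules out every ratio below (2L−1)/2. For part 3, fix an integer h with (1+1/h)(1−γ) < 1, and let $L=N^h+L_0$ for a constant $L_0>q!$. Then

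$$n=2NL+Nq!+1\le 3NL\le 3L^{1+1/h}.$$

Hence $n^{1-\gamma}<(2L-1)/2$ if $L_0$ is large enough. For part 4, take the largest L with $2L-1\le\tau_{1/3}/\tau$. □

## 4. The PRUNE algorithm

We now turn to upper bounds. Demands, opening costs, and lower bounds are again arbitrary. Fix rational β, ε ∈ (0,1) and write $\lambda=\lambda_\beta$, so that λ−1 = 2β/(1−β).

Let $\rho_i$ be the least radius for which the closed ball around i contains more than $\beta L_i$ demand. As in [1], we give facility i the surcharge

$$\ell_i=2\beta L_i\rho_i.$$

The *private demand* of i ∈ X is the demand that is strictly closer to i than to every other member of X. Call X *safe* if every i ∈ X has private demand greater than $\beta L_i$. A safe set meets the relaxed lower bounds under every closest assignment.

The algorithm takes a set P of candidate facilities and prices $g_i\ge\ell_i$. It uses the potential Φ(X) = g(X) + C(X).

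> **Algorithm PRUNE(P, g)**
>
> (i) *Start.* Apply Theorem 2.5 to P with opening costs g, obtaining X.
>
> (ii) *Close.* While some i ∈ X has private demand at most $\beta L_i$, remove one such i.
>
> (iii) *Open.* If some i ∈ P has $\Phi(X+i)<\left(1-\frac{\varepsilon}{2|P|}\right)\Phi(X)$, add i and go to step (ii). Otherwise return X.

### 4.1. Analysis

The first lemma is the closing argument of [7, 10], in the form used by [1].

LEMMA 4.1. *Step (ii) never empties X and never increases Φ.*

*Proof.* Suppose that i is removed. Some demand j within distance $\rho_i$ of i is not private. So another i′ ∈ X has $c_{i'j}\le c_{ij}$, and $c_{ii'}\le2\rho_i$. Only the private demand of i travels farther after the removal, and each unit travels at most $c_{ii'}$ farther. Thus C rises by at most $\ell_i\le g_i$. □

LEMMA 4.2. *PRUNE runs in polynomial time and returns a safe set X. For every nonempty Y ⊆ P,*

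$$\Phi(X)\le g(Y)+2C(Y),\tag{4.1}$$

$$\sum_{i\in Y}\bigl(\Phi(X)-\Phi(X+i)\bigr)\le\tfrac{\varepsilon}{2}\,\Phi(X).\tag{4.2}$$

*Proof.* Inequality (4.1) holds after step (i), and Φ never increases. In particular, Φ starts within a factor 2 of its minimum, so there are O(|P|/ε) additions. The number of removals exceeds the number of additions by at most |P|. Safety and (4.2) follow from the stopping rules. □

We use (4.2) together with a standard inequality [12]. If $H(X)=\sum_jd_j\min_{i\in X}h_{ij}$ for any numbers $h_{ij}$, then

$$H(X)-H(Y)\le\sum_{i\in Y}\bigl(H(X)-H(X+i)\bigr).\tag{4.3}$$

Indeed, the contribution of j to the left side is at most its contribution to the term of its best facility in Y, and its other contributions are nonnegative.

Fix a feasible solution of cost OPT = φ\* + C\*. Here X\* is its set of open facilities, φ\* its opening cost, and C\* its routing cost. Let $M_o\ge L_o$ be the demand served by o ∈ X\*. Divide this demand into the $\beta M_o$ units nearest to o, with routing cost $I_o$, and the other $(1-\beta)M_o$ units, with routing cost $J_o$.

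LEMMA 4.3. *For every o ∈ X\*, we have $\ell_o\le(\lambda-1)J_o$.*

*Proof.* At most $\beta L_o\le\beta M_o$ demand lies at distance less than $\rho_o$ from o. Hence $J_o\ge(1-\beta)M_o\rho_o\ge(1-\beta)L_o\rho_o$. □

THEOREM 4.4. *One can find in polynomial time a safe set X with*

$$C(X)\le(1+\varepsilon)\lambda\cdot \mathrm{OPT}\quad\text{and}\quad\phi(X)+C(X)\le\bigl((1+\varepsilon)\lambda+1/\lambda\bigr)\,\mathrm{OPT}.$$

*In particular, the ratio is (1+ε)λ when there are no opening costs.*

*Proof.* Run PRUNE on all facilities with $g_i=\lambda\phi_i+\ell_i$. Lemma 4.3 gives $g(X^*)\le\lambda\phi^*+(\lambda-1)C^*$. By (4.1),

$$\Phi(X)\le\lambda\,\mathrm{OPT}+C^*\le2\lambda\,\mathrm{OPT}.$$

For every i we have $C(X)-C(X+i)\le\Phi(X)-\Phi(X+i)+g_i$. So (4.2) and (4.3) give

$$C(X)\le C^*+g(X^*)+\tfrac\varepsilon2\Phi(X)\le(1+\varepsilon)\lambda\,\mathrm{OPT}.$$

Finally, λφ(X) + C(X) ≤ Φ(X), and therefore

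$$\phi(X)+C(X)\le\frac{\Phi(X)}{\lambda}+\Bigl(1-\frac1\lambda\Bigr)C(X)\le \mathrm{OPT}+\frac{C^*}{\lambda}+(1+\varepsilon)(\lambda-1)\,\mathrm{OPT}.\qquad\square$$

As noted in the introduction, the case without opening costs is essentially contained in [1].

## 5. Improved approximation for equal lower bounds

We now assume that $L_i=L$ for all i, and remove the term 1/λ for large β. We first discard facilities, so that the opening cost of each remaining one can be charged to demand that always uses it when it is open. This moves each optimal facility o by a short distance. We pay for the move with $\phi_o$ and $I_o$, neither of which was used in Lemma 4.3.

Following Mettu and Plaxton [14], let $t_i\ge0$ be the least number such that

$$2\sum_jd_j\,(t_i-c_{ij})^+=\phi_i,\tag{5.1}$$

where $z^+=\max(z,0)$. Scan the facilities in nondecreasing order of $t_i$. Put i in P unless P already has a facility within distance $2t_i$ of i. This gives two properties.

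- Distinct p, p′ ∈ P satisfy $c_{pp'}>2\max(t_p,t_{p'})$.
- Every facility o has a representative p(o) ∈ P with $t_{p(o)}\le t_o$ and $c_{o,p(o)}\le2t_o$.

For p ∈ P define

$$h_{pj}=c_{pj}+2(t_p-c_{pj})^+=\max(c_{pj},\,2t_p-c_{pj}),$$

and let $H(X)=\sum_jd_j\min_{p\in X}h_{pj}$.

LEMMA 5.1. *For every nonempty X ⊆ P, we have H(X) = φ(X) + C(X).*

*Proof.* Suppose that $c_{pj}<t_p$ for some p ∈ X. Every other p′ ∈ X has

$$c_{p'j}>2\max(t_p,t_{p'})-c_{pj}\ge\max(h_{pj},\,t_{p'}).$$

So p minimizes both $c_{pj}$ and $h_{pj}$ over X, and no other member of X has a positive term for j in (5.1). If there is no such p, then $h_{pj}=c_{pj}$ throughout X. In both cases

$$\min_{p\in X}h_{pj}=c(j,X)+2\sum_{p\in X}(t_p-c_{pj})^+.$$

Multiply by $d_j$, sum over j, and use (5.1). □

LEMMA 5.2. *Let β ≥ 0.77 and Y = {p(o) : o ∈ X\*}. Then H(Y) + ℓ(Y) ≤ λ·OPT.*

*Proof.* Let o ∈ X\* and p = p(o). For every j we have $h_{pj}\le c_{oj}+2t_o$. Since the lower bounds are equal, $\rho_p\le\rho_o+2t_o$, and so $\ell_p\le\ell_o+4\beta Lt_o$. Send the demand of o to p. Using $L\le M_o$, we obtain

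$$H(Y)+\ell(Y)\le\sum_{o\in X^*}\bigl(I_o+J_o+\ell_o+2(1+2\beta)M_ot_o\bigr).\tag{5.2}$$

Restricting (5.1) to the nearest $\beta M_o$ units served by o gives $\beta M_ot_o\le I_o+\phi_o/2$.

For β ≥ 0.77 we have 3β²−β−1 ≥ 0, which is equivalent to 2(1+2β)/β ≤ λ−1. Therefore

$$2(1+2\beta)M_ot_o\le(\lambda-1)(I_o+\phi_o/2).$$

Together with Lemma 4.3, this bounds the term of o in (5.2) by $\lambda(I_o+J_o+\phi_o)$. □

THEOREM 5.3. *Suppose that all lower bounds are equal and 0.77 ≤ β < 1. For arbitrary demands and opening costs, one can find in polynomial time a safe set of total cost at most (1+ε)λ·OPT.*

*Proof.* Run PRUNE on P with $g_p=\phi_p+\ell_p$. By Lemma 5.1, Φ = H + ℓ on nonempty subsets of P. Take Y from Lemma 5.2. By (4.1), Φ(X) ≤ 2Φ(Y) ≤ 2λ·OPT.

For every p we have $H(X)-H(X+p)\le\Phi(X)-\Phi(X+p)+\ell_p$. So (4.2) and (4.3) give

$$\phi(X)+C(X)=H(X)\le H(Y)+\ell(Y)+\tfrac\varepsilon2\Phi(X)\le(1+\varepsilon)\lambda\,\mathrm{OPT}.\qquad\square$$

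We can now combine the two sides. For a given load fraction, the *threshold* is the infimum of the ratios achieved by closest approximations.

THEOREM 5.4. *Assume P ≠ NP.*

1. *Without opening costs, the threshold for a fixed rational load fraction β ∈ (0,1) is (1+β)/(1−β). The same holds with arbitrary opening costs if the lower bounds are equal and β ≥ 0.77.*
2. *Take unit demands, no opening costs, and fixed integers 2 ≤ B ≤ L, where L is the common lower bound. The threshold for guaranteeing loads of at least B is (L+B−1)/(L−B+1). The same holds with arbitrary opening costs if B−1 ≥ 0.77L, and in particular if B = L ≥ 5.*

*Proof.* The lower bounds are in Theorem 3.5, and the upper bounds are Theorems 4.4 and 5.3. For part 2, run the algorithms with β = (B−1)/L. Each private demand is then an integer greater than B−1. □

## 6. Conclusion

The factor (1+β)/(1−β) entered the algorithms of [7, 10] as the cost of closing an underloaded facility. We have shown that, unless P = NP, every efficient algorithm that serves demands at their closest open facilities must pay it.

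Two questions remain. The first is the exact threshold with opening costs, when β < 0.77 or the lower bounds differ. We place it between $\lambda_\beta$ and $\lambda_\beta+1/\lambda_\beta$. For small β it exceeds $\lambda_\beta$, because of the hardness of ordinary facility location [6].

The second concerns free assignment. Our reduction depends on the closest assignment rule, so it gives no new lower bound for that version, or for single sink buy-at-bulk. The algorithms of [16, 1, 13] show that the bound $\lambda_\beta$ fails under free assignment for β near 1, but the threshold there is unknown.

## REFERENCES

[1] S. AHMADIAN AND C. SWAMY, *Improved approximation guarantees for lower-bounded facility location*, in Proceedings of WAOA 2012, pp. 257–271; arXiv:1104.3128.

[2] A. ARMON, *On min-max r-gatherings*, Theoret. Comput. Sci., 412 (2011), pp. 573–582.

[3] S. ARORA, C. LUND, R. MOTWANI, M. SUDAN, AND M. SZEGEDY, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

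[4] M. CHARIKAR AND S. GUHA, *Improved combinatorial algorithms for facility location problems*, SIAM J. Comput., 34 (2005), pp. 803–824.

[5] U. FEIGE, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[6] S. GUHA AND S. KHULLER, *Greedy strikes back: Improved facility location algorithms*, J. Algorithms, 31 (1999), pp. 228–248.

[7] S. GUHA, A. MEYERSON, AND K. MUNAGALA, *A constant factor approximation for the single sink edge installation problem*, SIAM J. Comput., 38 (2009), pp. 2426–2442.

[8] M. HAJIAGHAYI, M. MAHDIAN, AND V. MIRROKNI, *Metric facility location at the approximation threshold*, arXiv:2611.35229, 2026.

[9] K. JAIN, M. MAHDIAN, E. MARKAKIS, A. SABERI, AND V. V. VAZIRANI, *Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP*, J. ACM, 50 (2003), pp. 795–824.

[10] D. KARGER AND M. MINKOFF, *Building Steiner trees with incomplete global knowledge*, in Proceedings of FOCS 2000, pp. 613–623.

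[11] S. G. KOLLIOPOULOS AND Y. MOYSOGLOU, *Sherali-Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location*, arXiv:1312.0722, 2013.

[12] M. R. KORUPOLU, C. G. PLAXTON, AND R. RAJARAMAN, *Analysis of a local search heuristic for facility location problems*, J. Algorithms, 37 (2000), pp. 146–188.

[13] S. LI, *On facility location with general lower bounds*, in Proceedings of SODA 2019; arXiv:1805.02244.

[14] R. R. METTU AND C. G. PLAXTON, *The online median problem*, SIAM J. Comput., 32 (2003), pp. 816–832.

[15] R. RAZ, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[16] Z. SVITKINA, *Lower-bounded facility location*, ACM Trans. Algorithms, 6(4) (2010).
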